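\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mP}{\mathcal{P}}

\title{The quadrature complexity of two-point boundary value problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous analogues of Krylov methods solve a linear second-order two-point boundary value problem (BVP) by combining indefinite integrals, or quadratures, with local operations on functions. We determine how many quadratures the best deterministic method of this kind needs in the worst case, when arithmetic is exact and differentiation and all continuous pointwise operations are free. For real data of size at most $\Lambda$ that satisfy a nonresonance condition, and a small tolerance $\epsilon$, the answer is $\Theta(\log\Lambda+\log\log(1/\epsilon))$. For fixed $\Lambda$, the best possible order of convergence per real quadrature is the golden ratio. An explicit iteration attains this order, and in the worst case it needs exponentially fewer quadratures than Krylov methods with the integration preconditioner. The lower bound is topological, and is a quantitative counterpart of Liouville's theorem that second-order equations cannot be solved by quadratures. If the integrands may be complex-valued, then the optimal order is the tribonacci constant $1.839\ldots$.
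\end{abstract}

\section{Introduction}\label{sec:intro}
An iterative solver for a differential equation can act directly on functions. Gilles and Townsend~\cite{GT} derived versions of the conjugate gradient (CG) method, MINRES, and GMRES that do so for the BVP
\begin{equation}\label{eq:BVP}
\mL u=-(au')'+bu'+cu=f\quad\text{on }(-1,1),\qquad u(\pm1)=0.
\end{equation}
Their solvers are built from products, derivatives, and definite and indefinite integrals. The only nonlocal operation in this list is the \emph{quadrature} $(\mR g)(x)=\int_{-1}^xg(s)\,ds$, which supplies the preconditioner, the inner products, and the projection. In this paper we ask how good a solver built from these operations can be.

Two examples show what there is to gain. For constant coefficients and polynomial starting functions, the $k$th iterate of each method in~\cite{GT} is a polynomial of degree $\mathcal{O}(k)$. The solution of $-u''+u=1$ is $1-\cosh x/\cosh1$, whose Chebyshev coefficient of even degree $n\ge2$ has modulus at least $1/(2^nn!)$. An accuracy of $\epsilon$ therefore takes $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations. The solution of $-u''-\omega^2u=\omega^2$ is $\cos\omega x/\cos\omega-1$, and $\Omega(\omega)$ iterations pass before the error is below $1$. This raises three questions.

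\begin{problem}
How fast can the error decay with the number of quadratures? We give an iteration that uses one quadrature per step and whose number of correct digits grows like the Fibonacci numbers (see section~\ref{sec:golden}).
\end{problem}
\begin{problem}
Must the number of quadratures grow like a power of the size of the coefficients? We show that a logarithm is enough, even for indefinite problems (see section~\ref{sec:general}).
\end{problem}
\begin{problem}
Could another preconditioner, change of variables, or nonlinear iteration do better? We prove that no method with continuous local operations has a higher order or avoids the logarithm (see section~\ref{sec:lower}).
\end{problem}

To be precise, let $Q(\Lambda,\epsilon)$ be the least number of real quadratures with which a deterministic method solves, to uniform accuracy $\epsilon$, every nonresonant problem~\eqref{eq:BVP} with $a,1/a,b,c,f$ bounded by $\Lambda\ge2$. The method works in exact arithmetic, may differentiate, may apply any continuous pointwise operation, and may adapt to the definite integrals it has computed (see section~\ref{sec:model}). Let $\varphi=(1+\sqrt5)/2$. Our main result, Theorem~\ref{thm:main}, is that for an absolute constant $C$ and all small $\epsilon$,
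\begin{equation}\label{eq:main}
\max\Big\{\log_\varphi\log\tfrac1\epsilon-C\log\log\log\tfrac1\epsilon,\ \frac{\log\Lambda}{C}\Big\}\ \le\ Q(\Lambda,\epsilon)\ \le\ \log_\varphi\log\tfrac1\epsilon+C\log\Lambda .
\end{equation}
The first lower bound already holds for $-u''+cu=f$ with $c$ close to $1$ in any fixed $C^s$ norm. These bounds count operations on functions. They make no claim about floating-point cost or stability.

Krylov methods in function spaces were studied by Daniel~\cite{Daniel}, Olver~\cite{Olver}, and M\'alek and Strako\v{s}~\cite{MS} before~\cite{GT}. When a matrix is available only through matrix-vector products, Krylov methods are optimal up to constant factors~\cite{Nemirovsky,DEM}. Those lower bounds do not apply here, because a BVP solver can see the coefficients. Indeed, Fer's expansion~\cite{Fer,Iserles} and Newton's method for the Riccati equation~\cite{Kalaba} converge quadratically, so an $\mathcal{O}(\log\log(1/\epsilon))$ upper bound for small coefficients is classical. They use three and two real quadratures per step, which gives the orders $2^{1/3}$ and $2^{1/2}$ per quadrature.

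In the other direction, Liouville~\cite{Liouville} proved that a second-order equation cannot in general be solved \emph{exactly} by quadratures; see~\cite{Khovanskii} for the modern theory and~\cite{Krener} for cascade decompositions in control theory. The closest quantitative work that we know is by Heo et al.~\cite{Heo} on state-space models. They show that $k$ layers of commuting integrators generate a solvable Lie algebra, bound the error of one layer from below, and achieve the error $\mathcal{O}(\delta^{2^k})$ with $k$ vector-valued layers for coefficients of small mass $\delta$. Fibonacci growth of iterated commutators appears in work of Elkasapy~\cite{Elkasapy}, which Kuperberg~\cite{Kuperberg} used to improve the Solovay--Kitaev algorithm. To our knowledge, the lower bounds in~\eqref{eq:main} and the optimal orders per quadrature are new.

The idea of the lower bound is as follows. A quadrature \emph{adds} contributions from subintervals, while the differential equation \emph{multiplies} their transfer matrices. On a level set of the sum, we can still move the product by a commutator. We maintain a family of coefficients that the method cannot tell apart, whose transfer matrices have extent $\alpha$ in two directions and $\beta$ in all three. One more quadrature can do no better than replace $(\alpha,\beta)$ by $(\beta,\alpha\beta)$, which is the Fibonacci recurrence.

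In section~\ref{sec:methods} we define the class of methods and prove the upper bound. In section~\ref{sec:hiding} we develop the topological argument, and in section~\ref{sec:lower} we apply it to~\eqref{eq:BVP}. In section~\ref{sec:complex} we treat complex-valued quadratures. Throughout, $|\cdot|$ is the Euclidean or spectral norm, $F_1=F_2=1$, $F_{k+2}=F_{k+1}+F_k$, and $C$ is an absolute constant that may change from line to line.

\section{Solving a BVP by quadratures}\label{sec:methods}

\subsection{The problems and the methods}\label{sec:model}
For $\Lambda\ge2$, let $\mP(\Lambda)$ be the set of problems~\eqref{eq:BVP} with real $a,b,c,f\in C^\infty([-1,1])$ such that
\[
|a|,\ |1/a|,\ |b|,\ |c|,\ |f|\le\Lambda,\qquad |y(1)|\ge1/\Lambda,
\]
where $\mL y=0$, $y(-1)=0$, and $(ay')(-1)=1$. The last inequality is the nonresonance condition, and it ensures that~\eqref{eq:BVP} has a unique solution. Smoothness is assumed so that methods can differentiate the data. Our own method never does.

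Write $\mathbf d(x)$ for the values at $x$ of $a,b,c,f$ and finitely many of their derivatives. A \emph{local operation} is a real function $\Phi(x,\mathbf d,\theta_1,\ldots,\theta_i)$ that is measurable in $x$, jointly continuous in its other arguments, and bounded on bounded sets.

\begin{definition}\label{def:method}
A \emph{$k$-quadrature method} computes
\[
\theta_i(x)=\int_{-1}^x\Phi_i\big(s,\mathbf d(s),\theta_1(s),\ldots,\theta_{i-1}(s)\big)\,ds,\qquad1\le i\le k,
\]
and returns $\hat u(x)=\Phi_{k+1}(x,\mathbf d(x),\theta_1(x),\ldots,\theta_k(x))$. Each local operation $\Phi_i$ may be selected by an arbitrary rule from the numbers $\theta_1(1),\ldots,\theta_{i-1}(1)$. We let $Q(\Lambda,\epsilon)$ be the least $k$ for which some such method has $\|u-\hat u\|_\infty\le\epsilon$ on all of $\mP(\Lambda)$.
\end{definition}

An inner product costs one quadrature, and so does $\int_x^1g=(\mR g)(1)-(\mR g)(x)$. Differentiating a smooth expression in the computed functions is free, since $\theta_i'=\Phi_i$. So is any computation with scalars, including branching. Thus $k$ steps of CG or MINRES in~\cite{GT} form an $\mathcal{O}(k)$-quadrature method, and $k$ steps of GMRES form an $\mathcal{O}(k^2)$-quadrature method. We assume no Lipschitz bound on the $\Phi_i$, and they may depend on $\Lambda$ and $\epsilon$. Continuity excludes devices such as rounding many numbers and packing them into the digits of one.

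\subsection{The golden iteration for small coefficients}\label{sec:golden}
The matrices
\[
E_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad E_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad E_3=\begin{bmatrix}0&1\\-1&0\end{bmatrix}
\]
anticommute, and the product of any two is the third up to sign. For $U=\pm E_i$ we have $e^{tU}=C_U(t)I+S_U(t)U$, where $(C_U,S_U)=(\cosh,\sinh)$ if $i\le2$ and $(\cos,\sin)$ if $i=3$. If $V=\pm E_j$ with $j\ne i$, then
\begin{equation}\label{eq:conj}
e^{-tU}Ve^{tU}=Ve^{2tU}=C_U(2t)\,V+S_U(2t)\,VU .
\end{equation}

Consider $Y'=(pU+qV)Y$ with $Y(x_0)=I$ on an interval $[x_0,x_1]$. Put $P=\int_{x_0}^xp$ and $Y=e^{PU}Z$. By~\eqref{eq:conj},
\[
Z'=\big(qC_U(2P)\,V+qS_U(2P)\,VU\big)Z .
\]
This system has the same form, with $(V,VU)$ in place of $(U,V)$. Repeating the step gives a product of one-parameter exponentials, in the spirit of Fer~\cite{Fer} and Wei and Norman~\cite{WN}.

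\begin{algorithm}[The golden iteration for $Y'=(p_0U_0+q_0V_0)Y$]\label{alg:golden}
Set $Y_0=I$. For $k=0,1,\ldots$:
\begin{enumerate}\itemsep0pt
\item $P_k=\int_{x_0}^xp_k$ and $Y_{k+1}=Y_k\,e^{P_kU_k}$;
\item $p_{k+1}=q_k\,C_{U_k}(2P_k)$ and $q_{k+1}=q_k\,S_{U_k}(2P_k)$;
\item $U_{k+1}=V_k$ and $V_{k+1}=V_kU_k$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:golden}
If $\|p_0\|_{L^1},\|q_0\|_{L^1}\le1/12$, then $\|Y-Y_k\|_\infty\le2^{-F_{k+1}}$ for $k\ge0$.
\end{theorem}
\begin{proof}
Let $\alpha_k=3\|p_k\|_{L^1}$ and $\beta_k=6\|q_k\|_{L^1}$. If $\alpha_k\le1/2$, then $|C_{U_k}(2P_k)|\le2$ and $|S_{U_k}(2P_k)|\le3|P_k|\le\alpha_k$. Hence $\alpha_{k+1}\le\beta_k$ and $\beta_{k+1}\le\alpha_k\beta_k$. By induction, $\alpha_k\le2^{-F_{k+1}}$ and $\beta_k\le2^{-F_{k+2}}$.

Now $Y=Y_kZ_k$, where $Z_k'=(p_kU_k+q_kV_k)Z_k$ and $Z_k(x_0)=I$. The coefficient of this system has $L^1$ norm at most $s=2^{-F_{k+1}-1}\le1/4$. Gr\"onwall's inequality gives $|Y-Y_k|\le|Y|\,|I-Z_k^{-1}|\le e^{1/6}(e^s-1)\le2s$.
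\end{proof}

\subsection{General coefficients}\label{sec:general}
To remove the smallness assumption, we run Algorithm~\ref{alg:golden} on many short intervals at once and join the results by the standard technique of recursive doubling~\cite{KS}.

\begin{theorem}\label{thm:upper}
For $\Lambda\ge2$ and $0<\epsilon\le1/e$, we have $Q(\Lambda,\epsilon)\le\log_\varphi\log(1/\epsilon)+C\log\Lambda$.
\end{theorem}
\begin{proof}
The vector $\mathbf u=(u,au')^T$ satisfies
\[
\mathbf u'=A\mathbf u-f\mathbf e_2,\qquad A=\begin{bmatrix}0&1/a\\c&b/a\end{bmatrix}=a_0I+a_1E_1+a_2E_2+a_3E_3,
\]
where $|a_i|\le\Lambda^2/2$. Let $Y'=AY$ with $Y(-1)=I$, and let $n=\lceil\log_2(24\Lambda^2)\rceil$. For $0\le l\le n$, divide $[-1,1]$ into $2^{n-l}$ equal pieces, said to be of level $l$. Let $\mR_l$ denote indefinite integration restarted from zero at the left endpoint of each piece. Let $Z_l$ solve $Z_l'=AZ_l$, restarted from $I$ at the same points. For now, we count an application of $\mR_l$ as one quadrature.

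\emph{Short intervals.} Write $Z_0=e^{\mR_0a_0}e^{(\mR_0a_3)E_3}Z$. By~\eqref{eq:conj}, $Z'=(pE_1+qE_2)Z$ with $p^2+q^2=a_1^2+a_2^2$. Theorem~\ref{thm:golden} applies on every piece of level $0$. So $k+2$ quadratures give $Z_0$ with error at most $2^{1-F_{k+1}}$.

\emph{Doubling.} Let $\chi_l$ be the indicator function of the left halves of the pieces of level $l+1$. The transfer matrix across such a half is $I+\int AZ_l$, so
\[
Z_{l+1}=Z_l\big(I+(1-\chi_l)\,\mR_{l+1}(\chi_lAZ_l)\big).
\]
This costs four quadratures. All transfer matrices and their inverses are bounded by $H=e^{4\Lambda^2}$. An error $\delta\le1$ in $Z_l$ therefore causes an error of at most $(H+4\Lambda^2(H+1))\delta\le H^2\delta$ in $Z_{l+1}$. After $n$ steps we have $Z_n=Y$.

\emph{Boundary conditions.} Since $Y^{-1}=e^{-\mR(b/a)}\operatorname{adj}Y$, variation of constants gives
\[
u=\mathbf e_1^TY\Big(\mathbf z-\frac{\mathbf e_1^TY(1)\mathbf z(1)}{Y_{12}(1)}\,\mathbf e_2\Big),\qquad\mathbf z=-\mR\big(fe^{-\mR(b/a)}(\operatorname{adj}Y)\mathbf e_2\big).
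\]
This costs five quadratures, two of them for the first row of $Y(1)=I+\int_{-1}^1AY$. Since $|Y_{12}(1)|=|y(1)|\ge1/\Lambda$, the final error is at most $H^{2n+C}2^{-F_{k+1}}$ whenever this number is at most $1$. It is below $\epsilon/2$ once $\varphi^k\ge C\Lambda^3\log(1/\epsilon)$. The total number of quadratures is $k+4n+7$.

\emph{Removing the restarts.} Let $W=t^j$ on the $j$th piece of level $l$, where $t>1$. Then
\[
\|W^{-1}\mR(Wg)-\mR_lg\|_\infty\le2\|g\|_\infty/t .
\]
Replace each $\mR_l$ by $W^{-1}\mR W$, which is one ordinary quadrature. The method has finitely many steps, and its intermediate functions are uniformly bounded on $\mP(\Lambda)$. Its operations are Lipschitz on bounded sets, apart from one division by a number that is bounded away from zero. Hence the output changes by less than $\epsilon/2$, uniformly on $\mP(\Lambda)$, when $t$ is large enough.
\end{proof}

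The method makes little use of the freedom in Definition~\ref{def:method}. Each quadrature comes with a bounded number of arithmetic operations, exponentials, sines, cosines, and multiplications by fixed step functions.

\section{Hiding perturbations from a quadrature}\label{sec:hiding}
This section contains no differential equations. It concerns products of matrices on the level sets of a sum of arbitrary continuous functions.

\subsection{Cells and readings}
Identify the traceless real $2\times2$ matrices with $\R^3$ by declaring $E_1,E_2,E_3$ to be orthonormal. Then
\begin{equation}\label{eq:bracket}
[v,w]=2J(v\times w),\qquad J=\operatorname{diag}(-1,-1,1).
\end{equation}

A \emph{continuum} is a nonempty compact connected metric space. A \emph{cell} is a continuum $X$ with a continuous map $g$ into a small neighborhood of $I$ in $\mathrm{SL}_2(\R)$. We write $\gamma=\log g\in\R^3$. A \emph{chord} of $X$ is a vector $\gamma(y)-\gamma(x)$ with $x,y\in X$, and the \emph{size} of $X$ is the greatest length of a chord. A \emph{reading} is a continuous function $\psi$ on $X$. Later, $X$ is a family of coefficients on a subinterval, $g$ is the transfer matrix, and $\psi$ is the integral that the method computes next.

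The product of a list of cells $X_1,\ldots,X_n$ is the space $\prod_jX_j$, with the map $g=g_n\cdots g_1$ and the reading $\psi_1+\cdots+\psi_n$. A \emph{level cell} of the list is a subcontinuum of the product on which the reading is constant. A product of level cells of consecutive sublists is a level cell. So is a single point, and we then say that the cell is \emph{frozen}.

A list is \emph{$\rho$-small} if $\sum_j\max|\gamma_j|\le\rho$. For two points $x,y$ of its product,
\begin{equation}\label{eq:linear}
\gamma(y)-\gamma(x)=\sum_jv_j+\mathcal{O}\Big(\rho\sum_j|v_j|\Big),\qquad v_j=\gamma_j(y_j)-\gamma_j(x_j),
\end{equation}
with a constant that does not depend on $n$. To see this, change one factor at a time, and note that $v\mapsto\log(Ge^vG')$ has derivative $I+\mathcal{O}(\rho)$ when $v$, $G-I$, and $G'-I$ are $\mathcal{O}(\rho)$. Comparing in the same way with the factors $g_j=I$ gives $|\gamma|\le2\rho$. By~\eqref{eq:linear}, appending frozen cells changes each chord $v$ by $\mathcal{O}(\rho|v|)$.

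We need two measures of how large a cell is. Fix a large absolute constant $\kappa$. All statements below are for $\rho$ sufficiently small in terms of the constants that occur in them.

\begin{definition}
A cell $X$ is \emph{$r$-wide} if it has a subcontinuum of size at most $\kappa r$ that has, for every unit vector $\zeta$, a chord $v$ with $|\zeta\times v|\ge r/\kappa$.

It \emph{contains an $r$-box} with center $\gamma_0$ if there are continua $K_1,K_2,K_3$, continuous surjections $t_i:K_i\to[-1,1]$, and a continuous map $\iota:K_1\times K_2\times K_3\to X$ such that
\begin{equation}\label{eq:box}
\Big|\gamma(\iota(z))-\gamma_0-r\sum_{i=1}^3t_i(z_i)E_i\Big|\le\frac r{10}\qquad\text{for all }z.
\end{equation}
\end{definition}
A cell that contains an $r$-box is $r$-wide.

\subsection{Level sets in a product of continua}
Our only topological tool is the Hex theorem~\cite{Gale}. It says that if $\{0,\ldots,N\}^n$ is colored with the colors $1,\ldots,n$, then for some $j$ a path of color $j$ joins the two faces on which the $j$th coordinate is $0$ and $N$. Consecutive points of the path differ by at most $1$ in each coordinate. The next two lemmas are forms of the Lebesgue covering theorem and the Poincar\'e--Miranda theorem.

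\begin{lemma}\label{lem:hex}
Let $K_1,\ldots,K_{n+1}$ be continua and let $F:\prod_jK_j\to\R^n$ be continuous. Then $F$ is constant on a subcontinuum that projects onto one of the $K_j$.
\end{lemma}
\begin{proof}
Fix $\eta>0$. For $1\le j\le n+1$, let $D_j$ be the set of points of $\R^n$ whose coordinates all lie at distance at least $\eta/(2n+2)$ from $\eta(\frac j{n+1}+\mathbb Z)$. Each $D_j$ is a union of cubes of side less than $\eta$, at mutual distances at least $\eta/(n+1)$. The $D_j$ cover $\R^n$, because each coordinate of a point excludes at most one $j$.

Choose $\delta\le\eta$ so that $F$ changes by less than $\eta/(n+1)$ when each argument moves by at most $\delta$. Each $K_j$ contains a $\delta$-dense sequence $z_{j,0},\ldots,z_{j,N}$ with steps of length at most $\delta$, where repetitions allow a common $N$. Give each point $z$ of the product grid a color $j$ with $F(z)\in D_j$. On the path supplied by the Hex theorem, $F$ stays in one cube, and the $j$th coordinate visits every $z_{j,i}$.

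Let $\eta\to0$ along a sequence for which $j$ is fixed and the paths converge in the Hausdorff metric. The limit is compact and connected, it projects onto $K_j$, and $F$ is constant on it.
\end{proof}

\begin{lemma}\label{lem:cover}
If $X$ contains an $r$-box with center $\gamma_0$, then $\gamma(X)$ contains the closed ball of radius $4r/5$ about $\gamma_0$.
\end{lemma}
\begin{proof}
Let $|v|\le4r/5$ and $F=\gamma\circ\iota-\gamma_0-v$. By~\eqref{eq:box}, the component $F_i$ is negative where $t_i=-1$ and positive where $t_i=1$. If $F$ has no zero, then $\max_i|F_i|\ge\eta>0$ everywhere. In each $K_i$, join a point with $t_i=-1$ to one with $t_i=1$ by a sequence with very short steps. Color the product grid by an index $i$ with $|F_i|\ge\eta$. Along the path given by the Hex theorem, $F_i$ changes sign and so jumps by at least $2\eta$. This contradicts uniform continuity.
\end{proof}

\subsection{Commutators and boxes}
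The key step is to find a motion that changes neither the reading nor the full product, but does change a partial product. Altering one frozen factor then turns this motion into a commutator, and the reading remains constant. In this subsection the readings may take values in $\R^2$, which includes the real case.

\begin{lemma}\label{lem:comm}
Let $K_1,B_1,K_2,\ldots,B_5,K_6$ be a $\rho$-small list, and let $\|\cdot\|_*\le|\cdot|$ be a seminorm on $\R^3$. Suppose that each $B_i$ contains a $\beta$-box. Suppose also that each $K_j$ has size at most $d$ and a chord $v$ with $\|v\|_*\ge\delta$, where $\delta\ge d/\kappa^2$. Then there is a vector $\Delta$ with $\|\Delta\|_*\ge\delta/3$ such that, for every unit vector $e$, the list has a level cell of size at most $Cd\beta$ with a chord
\[
\tfrac12\beta\,[e,\Delta]+\mathcal{O}(\rho d\beta).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cover}, we can freeze each $B_i$ at a point where $\gamma$ is the center of its box. Let $h_i$ be the value of $g$ there. The reading and the logarithm of the full product define a map from $K_1\times\cdots\times K_6$ to $\R^5$. By Lemma~\ref{lem:hex}, this map is constant on a continuum $S$ that projects onto some $K_j$. Let $T$ be the value of the full product on $S$.

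Let $G_i$ be the partial product up to and including $K_i$, with $G_0=I$. Choose $x,y\in S$ whose $j$th coordinates are the ends of the given chord $v$ of $K_j$, and put $\Delta_i=\log G_i(y)-\log G_i(x)$. By~\eqref{eq:linear}, each $\log G_i$ varies by at most $7d$ on $S$, and $\Delta_j-\Delta_{j-1}=v+\mathcal{O}(\rho d)$. Since $\Delta_0=\Delta_6=0$, there is an $i$ with $1\le i\le5$ and $\|\Delta_i\|_*\ge\delta/3$. Set $\Delta=\Delta_i$.

Given $e$, let $U=\beta e/2$. By Lemma~\ref{lem:cover} and~\eqref{eq:linear}, $B_i$ has a point where $g=h_ie^U$. Freeze $B_i$ there instead. The reading changes by a constant, so $S$ still gives a level cell. The full product on it is now
\[
T\,G_i^{-1}e^UG_i .
\]
The analytic function $\Psi(w,U)=\log(Te^{-w}e^Ue^w)$ does not depend on $w$ when $U=0$. At $T=I$ and $w=U=0$, its mixed second derivative is $(\Delta,U)\mapsto[U,\Delta]$. Since $T-I$, $\log G_i$, and $U$ are $\mathcal{O}(\rho)$, integrating the mixed derivative gives
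\[
\Psi(w',U)-\Psi(w,U)=[U,w'-w]+\mathcal{O}(\rho\,|U|\,|w'-w|)
\]
for all values $w,w'$ of $\log G_i$ on $S$. This proves both claims.
\end{proof}

Suppose now that all eleven cells are $\alpha$-wide and contain $\beta$-boxes, and let $\xi$ be a unit vector. Apply the lemma to the subcontinua in the definition of $\alpha$-wide, with $d=\kappa\alpha$, $\delta=\alpha/\kappa$, and $\|v\|_*=|v\times J\xi|$. Take $e$ in the direction of $\Delta\times J\xi$. By~\eqref{eq:bracket}, $\xi\cdot[e,\Delta]=2\|\Delta\|_*$. So there is a constant $M\ge1$, depending only on $\kappa$, such that the list has the following property with $s=\alpha\beta$:
\begin{equation}\label{eq:steer}
\begin{gathered}
\text{for every unit vector $\xi$, there is a level cell of size at most $Ms$}\\
\text{that has a chord $v$ with $\xi\cdot v\ge s/M$.}
\end{gathered}
\end{equation}
We know nothing else about the shape of these level cells. However, many of them can be joined into a nearly straight one.

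\begin{lemma}\label{lem:straight}
Given $M\ge1$, there is an $L\ge1$ with the following property. Let $R\ge Ls$ and $N=\lceil4MR/s\rceil$. Suppose that $3N$ consecutive lists satisfy~\eqref{eq:steer}, and that the $3N$ level cells they supply form a $\rho$-small list for every choice of the vectors $\xi$. Then the whole list has a level cell that contains an $R$-box, with $R/20$ on the right of~\eqref{eq:box}.
\end{lemma}
\begin{proof}
Assign $N$ consecutive lists to each direction $E_i$. From these we choose level cells $S_1,\ldots,S_N$ and chords $v_j=\gamma(y_j)-\gamma(x_j)$ in turn. Put
\[
d_j=(2Rj/N)E_i-(v_1+\cdots+v_j).
\]
Choose $S_j$ and $v_j$ by~\eqref{eq:steer} with $\xi=d_{j-1}/|d_{j-1}|$, or with any $\xi$ if $d_{j-1}=0$. Since $2R/N\le s/(2M)$, we have $|d_j-d_{j-1}|\le2Ms$ and
\[
|d_j|^2\le|d_{j-1}|^2-|d_{j-1}|\,s/M+4M^2s^2 .
\]
Thus $|d_j|\le|d_{j-1}|$ whenever $|d_{j-1}|\ge4M^3s$. It follows that $|d_j|\le6M^3s$ for all $j$.

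The set
\[
K_i=\bigcup_{j=1}^N\{y_1\}\times\cdots\times\{y_{j-1}\}\times S_j\times\{x_{j+1}\}\times\cdots\times\{x_N\}
\]
is a level cell, because consecutive terms of the union intersect. On $K_i$, the function $\sigma_i(z)=\sum_j(\gamma(z_j)-\gamma(x_j))$ stays within $7M^3s$ of the segment from $0$ to $2RE_i$, and comes within that distance of both ends. Let $t_i$ be the increasing affine rescaling of $E_i\cdot\sigma_i$ with range $[-1,1]$. Then $|\sigma_i-R(t_i+1)E_i|\le14M^3s$.

By~\eqref{eq:linear}, on $K_1\times K_2\times K_3$ the function $\gamma$ differs from a constant plus $R\sum_it_iE_i$ by at most $42M^3s+C\rho NMs\le C(M^3/L+\rho M^2)R$. This is at most $R/20$ when $L$ is large and $\rho$ is small.
\end{proof}

\subsection{The effect of one quadrature}
We now take the readings to be real. The first proposition gives the Fibonacci recurrence.

\begin{proposition}\label{prop:step}
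There are absolute constants $m$, $L\ge1$, and $\rho>0$ with the following property. Consider a $\rho$-small list of $m$ cells with real readings, each of which is $\alpha$-wide and contains a $\beta$-box. Then the list has a level cell that is $\beta$-wide and contains an $L\alpha\beta$-box.
\end{proposition}
\begin{proof}
For $l=1,2,3$, consider the box of the $l$th cell and fix its $l$th coordinate. Lemma~\ref{lem:hex}, applied to the other two coordinates, gives a level cell $S_l$ of size at most $4\beta$. By~\eqref{eq:box}, $S_l$ has a chord $v_l$ whose component along $E_l$ has length at most $\beta/5$, and whose component orthogonal to $E_l$ has length at least $9\beta/5$. A unit vector $\zeta$ has $|\zeta\cdot E_l|\ge1/\sqrt3$ for some $l$, and then
\[
|\zeta\times v_l|\ge\frac{9\beta}{5\sqrt3}-\frac\beta5\ge\frac{4\beta}5 .
\]

Divide the remaining cells into $3\lceil4ML\rceil$ lists of eleven, which determines $m$. By~\eqref{eq:steer} and Lemma~\ref{lem:straight}, they have a level cell $S$ that contains an $L\alpha\beta$-box with half the permitted error. By~\eqref{eq:linear}, the level cell $S_1\times S_2\times S_3\times S$ has both properties: freeze $S$ for the first, and freeze $S_1,S_2,S_3$ for the second.
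\end{proof}

If more cells are available, then a box of fixed size can be recovered in full. Since $\mathrm{SL}_2(\R)$ is not compact, we must also keep the product from drifting. Call a cell \emph{$r$-centered} if it contains an $r$-box with center $0$ and has $|\gamma|\le2r$.

\begin{proposition}\label{prop:repro}
For every sufficiently small $r>0$ there is an integer $m(r)$ such that every list of $m(r)$ $r$-centered cells with real readings has an $r$-centered level cell.
\end{proposition}
\begin{proof}
Any eleven consecutive cells form a $22r$-small list and satisfy~\eqref{eq:steer} with $s=r^2$. Let $x$ be a point of the resulting level cell, so that $|\gamma(x)|\le44r$. By Lemma~\ref{lem:cover}, we can freeze the next $55$ cells at points with logarithm $-\gamma(x)/55$. The new level cell has a point where $g=I$. After doubling $M$, we conclude that every $66$ consecutive cells satisfy~\eqref{eq:steer} with level cells on which $|\gamma|\le Mr^2$.

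Apply Lemma~\ref{lem:straight} with $R=r\ge Lr^2$. We have $N\le5M/r$, so the $3N$ level cells form a $15M^2r$-small list, as the lemma requires when $r$ is small. We obtain an $r$-box with error $r/20$ and center $|\gamma_0|\le31M^2r$. Freeze $\lceil40M^2\rceil$ further cells so that their product is $e^{-\gamma_0}$. This replaces $\gamma$ on the box by $\gamma-\gamma_0+\mathcal{O}(M^2r^2)$. For small $r$, the image of the box is an $r$-centered level cell.
\end{proof}

\section{Lower bounds for quadrature methods}\label{sec:lower}

\subsection{Coefficients that a method cannot distinguish}\label{sec:family}
We use the problems
\begin{equation}\label{eq:hard}
-u''+cu=-\tfrac12(1+x)\,c,\qquad u(\pm1)=0,\qquad c=\omega^2(\sigma+q),
\end{equation}
where $\sigma=\pm1$ and $q$ is smooth and supported in $(-1,0)$. The function $w=u+(1+x)/2$ satisfies $w''=cw$, $w(-1)=0$, and $w(1)=1$. Let
\[
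A_0=\begin{bmatrix}0&1\\\sigma&0\end{bmatrix},\qquad B_0=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad Y_0(x)=e^{\omega(x+1)A_0},\qquad B=Y_0^{-1}B_0Y_0 .
\]
Then $\mathbf z=Y_0^{-1}(w,w'/\omega)^T$ satisfies $\mathbf z'=\omega qB\mathbf z$. Let $g(q)\in\mathrm{SL}_2(\R)$ be the transfer matrix of this system across $[-1,0]$.

Let $I_1,\ldots,I_n$ be adjacent subintervals of $[-1,0]$, from left to right. Let $X_j$ be a continuum in a finite-dimensional space of smooth functions supported in the interior of $I_j$. For $q_j\in X_j$ we have $g(q_1+\cdots+q_n)=g(q_n)\cdots g(q_1)$, so the $X_j$ form a list of cells. Fix a method. We say that the list is \emph{hidden from $i$ quadratures} if, outside the interiors of the $I_j$, the functions $\theta_1,\ldots,\theta_i$ are the same for all $q=\sum_jq_j$. Every list is hidden from $0$ quadratures.

\begin{lemma}\label{lem:adversary}
Suppose that a list is hidden from $i<k$ quadratures of a $k$-quadrature method. Then its cells have real readings with the following property. If the list is cut into consecutive sublists, and each is replaced by one of its level cells on the union of its intervals, then the new list is hidden from $i+1$ quadratures.
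\end{lemma}
\begin{proof}
The numbers $\theta_1(1),\ldots,\theta_i(1)$ do not depend on $q$, so neither do the operations $\Phi_1,\ldots,\Phi_{i+1}$. On $I_j$ the data depend only on $q_j$, and $\theta_1,\ldots,\theta_i$ have fixed values at the left endpoint. By induction on $l\le i$ and dominated convergence, the values of $\theta_l$ on $I_j$ are uniformly bounded continuous functions of $q_j$ alone. Hence so is $\psi_j=\int_{I_j}\Phi_{i+1}$, which we take as the reading. Outside the intervals, the integrand of $\theta_{i+1}$ does not depend on $q$. Its integral over a merged interval is constant on a level cell.
\end{proof}

\begin{lemma}\label{lem:error}
Let $\sigma=\omega=1$, or let $\sigma=-1$, $\omega\ge\pi$, and $\cos2\omega=0$. Suppose that a single cell with $|\gamma|\le\rho$ contains a $\beta$-box and is hidden from all the quadratures of a method. Then $\|u-\hat u\|_{L^1(0,1)}\ge\beta/C$ for some $q$ in the cell.
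\end{lemma}
\begin{proof}
On $(0,1)$, the output $\hat u$ is the same for all $q$ in the cell. Let $(y_1,y_2)$ be the first row of $Y_0$, and let $\mu=g_{12}/g_{22}=\mathcal{O}(\rho)$. On $(0,1)$,
\[
w=\frac{y_2+\mu y_1}{y_2(1)+\mu y_1(1)} .
\]
In the first case $\partial_\mu w=\sinh(1-x)/(\sinh2+\mu\cosh2)^2$, and in the second $\partial_\mu w=\pm\cos\omega(x+1)$. By Lemma~\ref{lem:cover}, the cell has the chord $\beta E_2$, and the values of $\mu$ at its ends differ by at least $\beta/2$. The two solutions therefore differ by at least $\beta/C$ in $L^1(0,1)$, and the triangle inequality finishes the proof.
\end{proof}

It remains to construct boxes on short intervals. Let $\omega=1$, and fix $\eta\in C_c^\infty(0,1)$ with $\int\eta=1$. On an interval $[x_0,x_0+h]\subset[-1,0]$, put
\[
q_z(x)=\sum_{i=0}^2z_i\,\eta^{(i)}\Big(\frac{x-x_0}h\Big),\qquad z\in\R^3 .
\]
For bounded $z$ and small $h$, we have $\log g(q_z)=\Gamma z+\mathcal{O}(h^2|z|^2)$, where $\Gamma z=\int q_zB$. Integration by parts shows that the columns of $\Gamma$ are $(-1)^ih^{i+1}(B^{(i)}(x_0)+\mathcal{O}(h))$. The matrices $B,B',B''$ are the conjugates by $Y_0$ of
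\[
B_0,\qquad[B_0,A_0]=-E_1,\qquad[-E_1,A_0]=\begin{bmatrix}0&-2\\2\sigma&0\end{bmatrix},
\]
which are linearly independent. Hence $|\Gamma^{-1}|\le Ch^{-3}$. For $r\le h^5$ and $t\in[-1,1]^3$, the choice $z=r\Gamma^{-1}t$ gives
\begin{equation}\label{eq:initial}
\log g(q_z)=rt+\mathcal{O}(rh),\qquad\|q_z\|_{C^s}\le C_s\,r\,h^{-3-s}.
\end{equation}
So these functions form an $r$-centered cell when $h$ is small.

\subsection{The order of convergence}
\begin{theorem}\label{thm:order}
For every integer $s\ge0$ there is a constant $C_s$ with the following property. For every $k$-quadrature method with $k\ge1$, there is a problem~\eqref{eq:hard} in $\mP(2)$ with $\|c-1\|_{C^s}\le1/2$ such that
\[
\|u-\hat u\|_{L^1(0,1)}\ge\exp(-C_sk\varphi^k).
\]
\end{theorem}
\begin{proof}
Let $\sigma=\omega=1$, and take $m$, $L$, and $\rho$ from Proposition~\ref{prop:step}. Put $h=h_0m^{-k}$ and $r=h^{s+5}$, where $h_0$ is small in terms of $s$. Place the cell~\eqref{eq:initial} on each of $m^k$ adjacent intervals of length $h$. Every resulting $q$ has $\|q\|_{C^s}\le C_sh_0^2\le1/2$. The problems lie in $\mP(2)$, since $c\ge0$ gives $y(1)\ge2$. A cell of such functions on an interval $I$ has $|\gamma|\le C_sh_0^2|I|$, so every list below is $\rho$-small.

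Apply Lemma~\ref{lem:adversary} and Proposition~\ref{prop:step} $k$ times, merging $m$ cells at a time. After $i$ steps, there are $m^{k-i}$ cells and the list is hidden from $i$ quadratures. Each cell is $\alpha_i$-wide and contains a $\beta_i$-box, where
\[
\alpha_0=\beta_0=r,\qquad\alpha_{i+1}=\beta_i,\qquad\beta_{i+1}=L\alpha_i\beta_i .
\]
Thus $\beta_k\ge r^{F_{k+2}}$. Since $\log(1/r)\le C_sk$ and $F_{k+2}\le\varphi^{k+1}$, the result follows from Lemma~\ref{lem:error}.
\end{proof}

In particular, a bound on any fixed number of derivatives of the data does not raise the optimal order.

\subsection{The size of the coefficients}
\begin{theorem}\label{thm:frequency}
There are absolute constants $m\ge2$ and $\epsilon_1>0$ with the following property. Let $\cos2\omega=0$ and $\omega\ge\pi m^k$. For every $k$-quadrature method, there is a problem~\eqref{eq:hard} in $\mP(2\omega^2)$ with $|c+\omega^2|\le\omega^2/2$ such that $\|u-\hat u\|_{L^1(0,1)}\ge\epsilon_1$.
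\end{theorem}
\begin{proof}
Let $\sigma=-1$, and take $m^k$ adjacent intervals of length $\pi/\omega$, starting at $-1$. In the variable $\omega(x+1)$, the system for $\mathbf z$ does not involve $\omega$, and $B$ has period $\pi$. Use~\eqref{eq:initial} in this variable with a fixed small $h$, and fix $r\le h^5$ small enough for Proposition~\ref{prop:repro} and Lemma~\ref{lem:error}. This places an $r$-centered cell with $|q|\le1/2$ on each interval.

Let $m=m(r)$, and apply Lemma~\ref{lem:adversary} and Proposition~\ref{prop:repro} $k$ times. We are left with one $r$-centered cell that is hidden from all $k$ quadratures. Its problems lie in $\mP(2\omega^2)$, because $|y(1)|=|g_{22}|/\omega\ge1/(2\omega)$. Lemma~\ref{lem:error} gives the result with $\epsilon_1=r/C$.
\end{proof}

Together with section~\ref{sec:methods}, these two theorems give the main result.

\begin{theorem}\label{thm:main}
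There are absolute constants $C$ and $\epsilon_0>0$ such that~\eqref{eq:main} holds for all $\Lambda\ge2$ and $0<\epsilon\le\epsilon_0$. In particular,
\[
Q(\Lambda,\epsilon)=\Theta\big(\log\Lambda+\log\log(1/\epsilon)\big).
\]
If $e_k$ is the infimum over all $k$-quadrature methods of the worst-case uniform error on $\mP(\Lambda)$, then for each fixed $\Lambda\ge2$,
\[
\lim_{k\to\infty}\big(\log(1/e_k)\big)^{1/k}=\frac{1+\sqrt5}2 .
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $k=Q(\Lambda,\epsilon)$. Since $\mP(2)\subset\mP(\Lambda)$, Theorem~\ref{thm:order} with $s=0$ gives $k\ge1$ and $Ck\varphi^k\ge\log(1/\epsilon)$ when $\epsilon_0$ is small. Either $k\ge\log_\varphi\log(1/\epsilon)$, or we may bound the factor $k$ by this quantity. Both cases give the first lower bound.

For the second, let $\epsilon_0<\epsilon_1$. If $\Lambda$ is large, choose the largest $\omega$ with $\cos2\omega=0$ and $2\omega^2\le\Lambda$. Theorem~\ref{thm:frequency} gives $\pi m^k>\omega$, so $k\ge(\log\Lambda)/C$. For bounded $\Lambda$, this follows from $k\ge1$. The two remaining statements are immediate from~\eqref{eq:main}.
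\end{proof}

\section{Complex-valued quadratures}\label{sec:complex}
Software for computing with functions can integrate a complex-valued function in one command. This performs two real quadratures, but neither can use the result of the other. Define $Q_{\mathbb C}(\Lambda,\epsilon)$ as in Definition~\ref{def:method}, for the same real problems, but with complex-valued $\Phi_1,\ldots,\Phi_k$. The local operations need not be holomorphic. The optimal order then rises from that of the secant method to that of Muller's method.

\begin{theorem}\label{thm:complex}
Let $\tau=1.839\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$. There are absolute constants $C$ and $\epsilon_0>0$ such that, for $\Lambda\ge2$ and $0<\epsilon\le\epsilon_0$,
\[
\log_\tau\log\tfrac1\epsilon-C\log\log\log\tfrac1\epsilon\ \le\ Q_{\mathbb C}(\Lambda,\epsilon)\ \le\ \log_\tau\log\tfrac1\epsilon+C\log\Lambda .
\]
\end{theorem}
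\begin{proof}
Both bounds come from the recurrence
\begin{equation}\label{eq:trib}
(n_1,n_2,n_3)\mapsto(n_3,\ n_1+n_3,\ n_2+n_3),
\end{equation}
started at $(1,1,1)$. It preserves the inequalities $n_1\le n_2\le n_3\le n_1+n_2$. It has the positive eigenvector $(1,1+1/\tau,\tau)$ with eigenvalue $\tau$, so each entry is $\Theta(\tau^k)$ after $k$ steps.

\emph{Upper bound.} Consider $Y'=(p_1U+p_2V+p_3W)Y$, where $(U,V,W)$ is a permutation of $(E_1,E_2,E_3)$. Suppose that
\begin{equation}\label{eq:three}
\|p_1\|_{L^1}\le\tfrac1{10}2^{-n_1},\qquad\|p_2\|_{L^1}\le\tfrac1{100}2^{-n_2},\qquad\|p_3\|_{L^1}\le\tfrac1{100}2^{-n_3},
\end{equation}
and call the right-hand sides $\mu_1,\mu_2,\mu_3$. Note that $\mu_1\mu_2\le\mu_3$. One complex quadrature gives $P_1=\int p_1$ and $P_2=\int p_2$. Put $Y=e^{P_1U}e^{P_2V}Z$. By~\eqref{eq:conj}, the coefficient matrix of the system for $Z$ is
\[
\tilde p_3\,C_V(2P_2)\,W+(\tilde p_2-p_2)\,V\pm\tilde p_3\,S_V(2P_2)\,U,
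\]
where $\tilde p_2=p_2C_U(2P_1)\pm p_3S_U(2P_1)$ and $\tilde p_3=p_3C_U(2P_1)\pm p_2S_U(2P_1)$. The signs are determined by $(U,V,W)$.

For $|P|\le1/10$ we have $|C_U(2P)-1|\le3P^2$ and $|S_U(2P)|\le3|P|$, and likewise for $V$. Hence $\|\tilde p_3\|_{L^1}\le5\mu_3$, and the three new coefficients have $L^1$ norms at most $10\mu_3$, $6\mu_1\mu_3$, and $15\mu_2\mu_3$. So~\eqref{eq:three} holds for the ordering $(W,V,U)$, with the exponents updated by~\eqref{eq:trib}. As in Theorem~\ref{thm:golden}, $k$ steps give $Y$ with error at most $2^{-\tau^k/C}$. Use this iteration on the short intervals in the proof of Theorem~\ref{thm:upper}, with $n=\lceil\log_2(200\Lambda^2)\rceil$ and only the factor $e^{\mR_0a_0}$ removed beforehand. The rest of that proof is unchanged.

\emph{Lower bound.} Lemma~\ref{lem:adversary} now gives readings in $\R^2$. Call a cell \emph{$\lambda$-long} if it has a subcontinuum of size between $\lambda$ and $4\lambda$. A cell that contains an $r$-box is $r$-long. Consider a $\rho$-small list of cells that are $\lambda$-long, are $\alpha$-wide, and contain $\beta$-boxes. We construct three level cells from consecutive sublists.

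First, apply Lemma~\ref{lem:hex} to the three coordinates of the box of one cell. This gives a level cell of size between $1.8\beta$ and $3.7\beta$.

Second, apply Lemma~\ref{lem:comm} to two lists of eleven cells, with $\|\cdot\|_*=|\cdot|$, $d=4\lambda$, and $\delta=\lambda$. By~\eqref{eq:bracket}, as $e$ ranges over the unit vectors orthogonal to $\Delta$, the vector $\frac12\beta[e,\Delta]$ traces a circle about the origin of radius $\beta|\Delta|\ge\lambda\beta/3$. Choose any point on the circle of the first list, and a point orthogonal to it on the circle of the second. The product of the two level cells has size at most $C\lambda\beta$, where $C$ does not depend on $\kappa$. For every unit vector $\zeta$, it has a chord $v$ with $|\zeta\times v|\ge\lambda\beta/8$. Since $\kappa$ is large, this product is $\lambda\beta$-wide.

Third,~\eqref{eq:steer} and Lemma~\ref{lem:straight} hold for readings in $\R^2$, and they give an $L\alpha\beta$-box with half the permitted error.

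By~\eqref{eq:linear}, the product of these three level cells is $\beta$-long, is $\lambda\beta$-wide, and contains an $L\alpha\beta$-box. It uses a fixed number of cells. Use this step in place of Proposition~\ref{prop:step} in the proof of Theorem~\ref{thm:order}. After $k$ steps, the three scales are at least $r^{n_1},r^{n_2},r^{n_3}$, with exponents given by~\eqref{eq:trib}. The error is therefore at least $\exp(-Ck\tau^k)$, and the lower bound follows as in Theorem~\ref{thm:main}.
\end{proof}

\section*{Conclusion}
Among deterministic BVP solvers that combine quadratures with continuous local operations, the best need $\Theta(\log\Lambda+\log\log(1/\epsilon))$ quadratures on $\mP(\Lambda)$. Their order of convergence is the golden ratio per real quadrature and the tribonacci constant per complex quadrature. For fixed $\Lambda$, the bounds in~\eqref{eq:main} differ by $\mathcal{O}(\log\log\log(1/\epsilon))$, and we do not know whether this term is needed. The sharp constant in front of $\log\Lambda$ and the optimal orders for higher-order equations are also open.

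\end{document}
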